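# The Osgood condition is the exact threshold for weakly continuous pseudomonotone operators on superreflexive spaces to be monotone or compact off their zeros

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for extragradient and viscosity methods often assume an operator that is pseudomonotone, sequentially weakly continuous, and Lipschitz or uniformly continuous. This article determines when these assumptions, imposed on the whole space, allow anything beyond monotone and compact behaviour. Let $\omega$ be a concave modulus of continuity. If $\int_0^1dt/\omega(t)=\infty$, then on every real Banach space a sequentially weakly continuous quasimonotone operator with modulus $\omega$ is either monotone or compact at each point where it does not vanish. If the integral converges, this alternative fails on every infinite-dimensional superreflexive space. The counterexample is bounded and pseudomonotone, and no positive rescaling makes it monotone. Applications are given to coercive operators and to a class of equilibrium problems.

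**Keywords:** pseudomonotone operator; weak continuity; Osgood condition; equilibrium problem; variational inequality

**Mathematics Subject Classification:** 47H05, 47J20, 46B20

## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$, and let $C\subset X$ be closed and convex. The *equilibrium problem* for a bifunction $f$ is:
$$\text{find } u^*\in C \text{ such that } f(u^*,v)\ge0\quad\forall v\in C.\tag{EP}$$
The choice $f(u,v)=\langle Gu,v-u\rangle$, with $G:X\to X^*$, gives a variational inequality. The operator $G$ is *monotone* if $\langle Gu-Gv,u-v\rangle\ge0$ for all $u,v$. It is *pseudomonotone* [9] if $\langle Gu,v-u\rangle\ge0$ implies $\langle Gv,u-v\rangle\le0$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. We work with the following hypotheses on the whole of $X$.

- **(h1)** $G$ is *quasimonotone*: $\langle Gu,v-u\rangle>0$ implies $\langle Gv,u-v\rangle\le0$.
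- **(h2)** $G$ is *sequentially weakly continuous*: $u_n\rightharpoonup u$ implies $\langle Gu_n,v\rangle\to\langle Gu,v\rangle$ for all $v\in X$.
- **(h3)** $G$ has modulus $\omega$: $\|Gu-Gv\|\le\omega(\|u-v\|)$ for all $u,v\in X$.

Every pseudomonotone operator satisfies (h1), and every uniformly continuous operator satisfies (h3) for some $\omega$.

Hypotheses of this kind, on $C$ or on the whole space, underlie many convergence theorems. Vuong [13] treats Lipschitz operators, and Thong, Shehu and Iyiola [12] treat uniformly continuous ones. Rehman, Kumam and Sitthithakerngkiet [11] prove strong convergence of a viscosity subgradient extragradient method for (EP). They apply it to pseudomonotone, Lipschitz, weakly continuous operators, and observe that weak continuity is unnecessary for monotone ones.

This leads to a question: which nonmonotone operators do such hypotheses admit? Finite-dimensional examples can be lifted by a projection, but the resulting operators are compact. We say that $G$ is *compact at $x$* if
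$$u_n\rightharpoonup x,\quad e_n\rightharpoonup0\quad\Longrightarrow\quad\langle Gu_n,e_n\rangle\to0 .\tag{1.1}$$
In a reflexive space this means that $u_n\rightharpoonup x$ implies $Gu_n\to Gx$ in norm (Lemma 2.1).

The answer is governed by Osgood's uniqueness condition for ordinary differential equations [10]:
$$\int_0^1\frac{dt}{\omega(t)}=\infty .\tag{O}$$
Under (O), an operator satisfying (h1)–(h3) on any Banach space is monotone or is compact at every point outside its zero set (Theorem 3.1). When (O) fails, every infinite-dimensional superreflexive space carries a pseudomonotone operator of a third kind (Theorem 3.2). In such spaces, which include Hilbert spaces and $L^p$ for $1<p<\infty$, log-Lipschitz continuity therefore forces the alternative, and no Hölder exponent below one does.

The closest published results that we know deduce convexity or monotonicity from additional structure. Debreu and Koopmans [5] showed that quasiconvexity of a separable sum forces convexity of all but at most one summand, and Crouzeix and Hassouni [4] studied the corresponding question for separable operators. Aussel, Corvellec and Lassonde [1] showed that an operator is monotone if all its translates by constants are quasimonotone, and Hadjisavvas [7] reduced the family of translates needed. We borrow from these works the idea of using a free variable to balance two inequalities. Here neither separability nor quasimonotonicity of translates is assumed, and the free variables come from weakly null sequences. They are handled by iterated limits, as in the spreading models of Brunel and Sucheston [3]. The counterexample is modelled on coordinate truncation, a known way to build weakly continuous retractions onto balls (see Benyamini [2]).

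Section 2 sets up the asymptotic model. Section 3 proves the two main theorems. Section 4 contains applications, and Section 5 gives examples, including some that mark the limits of the results.

## 2. Background

**Lemma 2.1.** *If $X$ is reflexive and $G$ satisfies (h2), then $G$ is compact at $x$ if and only if $u_n\rightharpoonup x$ implies $Gu_n\to Gx$ in norm.*

*Proof.* Norm convergence clearly gives (1.1). If it fails, then along a subsequence there are unit vectors $h_n\rightharpoonup h$ with $\langle Gu_n-Gx,h_n\rangle\ge\delta>0$. By (h2), $\liminf\langle Gu_n,h_n-h\rangle\ge\delta$, so (1.1) fails. ∎

**Lemma 2.2** [6, 8]. *For every normalized basic sequence $(y_n)$ in a superreflexive space there are $q\in(1,2]$ and $K>0$ such that $\|\sum c_ny_n\|\le K(\sum|c_n|^q)^{1/q}$ for all finitely supported $(c_n)$.*

Let $G$ satisfy (h1)–(h3). Fix two weakly null sequences $(w_n)$ and $(e_n)$ in the unit ball of $X$, and a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $T$ be the vector space of finite formal sums
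$$u=\sum_{i\ge1}(\alpha_i\mathbf w_i+\beta_i\mathbf e_i),\qquad |u|=\sum_i(|\alpha_i|+|\beta_i|).$$
We call $i$ the *level* of $\mathbf w_i$ and $\mathbf e_i$. Put $E=X\oplus T$, with $\|x+u\|=\|x\|+|u|$. Let $E_k$ consist of the elements of $E$ that use only levels $\le k$, and $T_k$ of the elements of $T$ that use only levels $>k$. Thus $E_0=X$ and $T_0=T$.

For $\xi=x+u\in E_k$ and $n=(n_1,\dots,n_k)$, put
$$\xi[n]=x+\sum_i(\alpha_iw_{n_i}+\beta_ie_{n_i})\in X .$$
Write $\operatorname{Lim}_n=\lim_{n_1\to\mathcal U}\cdots\lim_{n_k\to\mathcal U}$, where the limit in $n_k$ is taken first. This is a limit along an ultrafilter on $\mathbb N^k$. Hence finitely many strict inequalities that hold in the limit hold simultaneously for some $n$, with all $n_i$ as large as desired. Define
$$B(\xi,h)=\operatorname{Lim}_n\langle G\xi[n],h[n]\rangle,\qquad a(\xi,\eta)=B(\xi,\eta-\xi).$$
Finally, let $J_k:E\to E$ be the linear map that fixes $E_k$ and raises every level above $k$ by one.

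**Lemma 2.3.** *The following statements hold.*

*(i) $B(\xi,\cdot)$ is linear, and $|B(\xi,h)-B(\eta,h)|\le\omega(\|\xi-\eta\|)\|h\|$.*

*(ii) If $a(\xi,\eta)>0$, then $a(\eta,\xi)\le0$.*

*(iii) If $\xi,h\in E_k$ and $u,d\in T_k$, then $B(\xi+u,h)=B(\xi,h)$ and $B(\xi,d)=0$.*

*(iv) $B(J_k\xi,J_kh)=B(\xi,h)$ for all $k\ge 0$.*

*Proof.* Parts (i) and (ii) follow from (h3) and (h1), since $\|\xi[n]\|\le\|\xi\|$. For (iii), take the limits in the levels above $k$ one at a time. The first identity then follows from (h2), and the second from $w_n,e_n\rightharpoonup0$. Part (iv) only renames indices and keeps their order. ∎

For $\xi\in E_k$ define
$$\nu(\xi)=\sup\{B(\xi+u,d):u,d\in T_k,\ |d|\le1\}\in[0,\infty].$$
By Lemma 2.3(iv), this does not depend on $k$, and $\nu\circ J_0=\nu$. By Lemma 2.3(i),
$$\nu(\xi)\le\nu(\eta)+\omega(\|\xi-\eta\|).\tag{2.1}$$
So either $\nu\equiv\infty$, or $\nu$ is finite and continuous.

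When vectors $u,d\in T\cap E_k$ are under discussion, a prime denotes the shift by $k$ levels: $u'=J_0^ku\in T_k$. For $z\in X$ we have
$$B(z+u',d')=B(z+u,d),\qquad\nu(z+u')=\nu(z+u),\qquad B(z+u',d)=0.\tag{2.2}$$

## 3. Main results

**Theorem 3.1.** *Let $X$ be any real Banach space, and let $G:X\to X^*$ satisfy (h1)–(h3) with a modulus satisfying (O). Then either $G$ is monotone, or $G$ is compact at every $x$ with $Gx\ne0$.*

*Proof.* Suppose that $Gx_0\neq0$ and that (1.1) fails at $x_0$. After passing to a subsequence, changing sign and scaling, we have weakly null sequences $(w_n)$, $(e_n)$ in the unit ball and $R>0$ with $\inf_n\langle G(x_0+Rw_n),e_n\rangle>0$. Build the model of Section 2 from them. Then $\nu(x_0)>0$. We shall prove that $G$ is monotone.

Claims 1–3 assume that $\nu$ is finite. Claims 4 and 5 cover both cases.

**Claim 1:** *For all $\xi,\eta\in E$,*
$$\nu(\eta)\,a(\xi,\eta)+\nu(\xi)\,a(\eta,\xi)\le0.\tag{3.1}$$

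Let $\xi,\eta\in E_k$, $p=a(\xi,\eta)$ and $q=a(\eta,\xi)$. If $p,q\le0$, there is nothing to prove. By symmetry and Lemma 2.3(ii), we may assume $p>0\ge q$, and also $\nu(\eta)>0$.

Take $u,d\in T_k$ with $|d|\le1$ and $\zeta=B(\eta+u,d)>0$. For $t>-q/\zeta$, Lemma 2.3(iii) gives $a(\eta+u,\xi+u+td)=q+t\zeta>0$. Hence
$$0\ge a(\xi+u+td,\eta+u)=p-tB(\xi+u+td,d)\ge p-t\nu(\xi).$$
Letting $t\downarrow-q/\zeta$ gives $p\zeta+q\nu(\xi)\le0$. Taking the supremum over $u$ and $d$ proves (3.1).

In particular,
$$a(\xi,\eta)>0\ \text{ and }\ \nu(\eta)>0\quad\Longrightarrow\quad\nu(\xi)>0.\tag{3.2}$$

**Claim 2:** *If $z\in X$, $Gz\ne0$ and $\nu(z)>0$, then $\nu(z+u)>0$ for all $u\in T$.*

Choose a unit vector $h\in X$ and $g,r>0$ such that $\langle G(z+sh),h\rangle\ge g$ and $\nu(z+sh)>0$ for $0\le s\le2r$. By Lemma 2.3(iii),
$$B(z+sh+v,h)\ge g\qquad(0\le s\le2r,\ v\in T).\tag{3.3}$$
Suppose that $\nu(z+u)=0$ for some $u\in T\cap E_k$. Since $a(z+u,z+rh+u)>0$, (3.2) gives $\nu(z+rh+u)=0$. The continuous function $\tau\mapsto\nu(z+rh+\tau u)$ therefore takes every sufficiently small positive value.

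Put $c=(|u|+1)/g$. By (O), we can choose $\xi=z+rh+\tau u$ so that $\delta=\nu(\xi)>0$ satisfies
$$\int_0^r\frac{ds}{\delta+\omega(s)}>c .$$
Let $\varphi(s)=\nu(\xi+sh)$. There is $s_1\in(0,r)$ such that
$$\varphi>0\ \text{ on }[0,s_1],\qquad\int_0^{s_1}\frac{ds}{\varphi(s)}=c.$$
Indeed, if $\varphi>0$ on $[0,r]$, this follows from $\varphi(s)\le\delta+\omega(s)$. Otherwise let $s_*$ be the first zero of $\varphi$. Then $\varphi(s)\le\omega(s_*-s)$ on $[0,s_*]$, and $\int_0^{s_*}ds/\varphi(s)=\infty$ by (O).

Consider the $C^1$ curve
$$\gamma(s)=\xi+sh+\Big(1-\frac1c\int_0^s\frac{dt}{\varphi(t)}\Big)u',\qquad0\le s\le s_1 .$$
Since $\xi+sh\in E_k$ and $u'\in T_k$, we have $B(\gamma(s),u')\le\varphi(s)|u|$. Together with (3.3), this gives
$$B(\gamma(s),\dot\gamma(s))\ge g-|u|/c>0.$$
The function $(s,t)\mapsto B(\gamma(s),\dot\gamma(t))$ is uniformly continuous. Hence $a(\gamma(s),\gamma(t))>0$ whenever $s<t$ are consecutive points of a sufficiently fine partition. As $\nu(\gamma(s_1))=\varphi(s_1)>0$, repeated use of (3.2) yields $\nu(\xi+u')=\nu(\gamma(0))>0$.

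Finally, $a(z+u',\xi+u')=B(z+u',rh+\tau u)=r\langle Gz,h\rangle>0$. By (3.2), $\nu(z+u')>0$. This contradicts $\nu(z+u')=\nu(z+u)=0$.

**Claim 3:** *For $z$ as in Claim 2 and $u,d\in T$ with $|d|\le1$,*
$$B(z+u,d)\le\nu(z+u).\tag{3.4}$$

By Claim 2 we may define $m(u,d)=B(z+u,d)/\nu(z+u)$, which is linear in $d$. Inequality (3.1) becomes
$$m(v,u-v)\le m(u,u-v)\qquad(u,v\in T).\tag{3.5}$$
Let $\kappa=\sup\{m(u,d):u,d\in T,\ |d|\le1\}$. We first show that $\kappa$ is finite.

Fix $u,d\in T\cap E_k$ with $|d|\le1$. For $t>0$ put $y=u+td$ and $v=u+(u+2td)'$. By Lemma 2.3(iii) and (2.2),
$$m(y,y-v)=t\,m(y,d),\qquad m(y',y'-v)=-t\,m(y,d).$$
Apply (3.5) to the pairs $(y,v)$ and $(y',v)$ and add. This gives $B(z+v,y+y'-2v)\le0$. Since $y+y'-2v=td-u-(u+3td)'$, we obtain
$$tB(z+u,d)\le B(z+u,u)+\nu(z+u)(|u|+3t).$$
Dividing by $t$ and letting $t\to\infty$ shows that $\kappa\le3$.

Now suppose that $\mu=m(u,d)>0$, and put $v=u'+td'$ with $t>0$. Then
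$$\mu\,\nu(z+u)=B(z+u+v,d)\le\kappa\,\nu(z+u+v).$$
Applying (3.5) to $u+v$ and $u'$ gives
$$t\mu=m(u',u+td')\le\frac{B(z+u,u)+tB(z+u+v,d')}{\nu(z+u+v)}\le\frac\kappa\mu\big(|m(u,u)|+t\big).$$
Letting $t\to\infty$, we get $\mu^2\le\kappa$. Hence $\kappa^2\le\kappa$, so $\kappa\le1$. This is (3.4).

**Claim 4:** *Given $x,y\in X$ and $\varepsilon>0$, there are $s_l\in X$ such that $\|G(y+s_l)\|\to\infty$ and*
$$|\langle G(x+s_l)-Gx,y-x\rangle|<\varepsilon,\qquad|\langle G(y+s_l)-Gy,x-y\rangle|<\varepsilon .\tag{3.6}$$

Fix $0<\theta<\nu(x_0)$ and $h\in X$ with $\langle Gx_0,h\rangle>0$. Starting from $s_0=0$, we construct $s_l$ and $d_l\in\{\pm w_n,\pm e_n:n\ge l\}$ such that (3.6) holds and $z_l=x_0+s_l$ satisfies
$$\nu(z_l)>\theta,\qquad\langle Gz_l,h\rangle>0,\qquad\langle Gz_l,d_i\rangle>\theta\quad(1\le i\le l).\tag{3.7}$$

Suppose that step $l$ is complete. There are $u,d\in T\cap E_k$ with $|d|\le1$ and $B(z_l+u,d)>\theta$. By linearity, $d$ can be taken among the vectors $\pm\mathbf w_j,\pm\mathbf e_j$. We have $\nu(z_l+u)>\theta$. This is Claim 3 if $\nu$ is finite, and is trivial if $\nu\equiv\infty$. So there are $v,d_*\in T_k$ with $|d_*|\le1$ and
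$$\theta<B(z_l+u+v,d_*)=\operatorname{Lim}_{n\in\mathbb N^k}B(z_l+u[n]+v,d_*).$$
For each $n$, the expression under the limit is at most $\nu(z_l+u[n])$. Moreover,
$$\operatorname{Lim}_n\langle G(z_l+u[n]),d[n]\rangle>\theta,\qquad \operatorname{Lim}_n\langle G(\bar x+u[n]),\bar h\rangle=\langle G\bar x,\bar h\rangle\quad(\bar x,\bar h\in X).$$
Only finitely many strict inequalities are involved. We can therefore choose $n$, with all $n_i\ge l+1$, so that $s_{l+1}=s_l+u[n]$ and $d_{l+1}=d[n]$ satisfy (3.6) and (3.7).

If $(Gz_l)$ had a bounded subsequence, that subsequence would have a weak\* cluster point $x^*$, and (3.7) would give $\langle x^*,d_i\rangle\ge\theta$ for every $i$. This is impossible because $d_i\rightharpoonup0$. Hence $\|Gz_l\|\to\infty$. The claim follows from $\|G(y+s_l)-Gz_l\|\le\omega(\|y-x_0\|)$.

**Claim 5:** *Let $\psi:X\to\mathbb R$ be continuous and let $f(u,v)=\langle Gu,v-u\rangle+\psi(v-u)$. If $\min\{f(u,v),f(v,u)\}\le0$ for all $u,v$, then $f(x,y)+f(y,x)\le0$ for all $x,y$.*

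Fix $x,y$ and $\varepsilon>0$, and take $s_l$ from Claim 4. Choose unit vectors $h_l$ with $\zeta_l=\langle G(y+s_l),h_l\rangle\to\infty$. For large $l$ put
$$t_l=\frac{2\varepsilon-f(y,x)}{\zeta_l}\to0,\qquad x_l=x+s_l+t_lh_l,\qquad y_l=y+s_l .$$
By (3.6),
$$f(y_l,x_l)\ge f(y,x)-\varepsilon+t_l\zeta_l+o(1)=\varepsilon+o(1).$$
Thus $f(x_l,y_l)\le0$ for large $l$. By (h3), $\|Gx_l-G(x+s_l)\|\to0$ and $|\langle Gx_l,h_l\rangle-\zeta_l|\le\omega(\|x-y\|+|t_l|)$. Using (3.6) again,
$$0\ge f(x_l,y_l)\ge f(x,y)-\varepsilon-t_l\zeta_l+o(1)=f(x,y)+f(y,x)-3\varepsilon+o(1).$$
Since $\varepsilon$ is arbitrary, the claim follows.

Taking $\psi=0$ shows that $G$ is monotone. ∎

**Remark 3.1.** Condition (O) was used only in Claim 2. If $\nu\equiv\infty$, Claims 4 and 5 hold for every modulus. Also, by (h3), the points at which $G$ is compact form a closed set. So if the zero set of $G$ has empty interior, the second alternative holds at every point.

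The next theorem shows that the use of (O) cannot be avoided.

**Theorem 3.2.** *Let $X$ be an infinite-dimensional superreflexive Banach space, and let $\omega$ be a modulus with $\int_0^1dt/\omega(t)<\infty$. There is a bounded pseudomonotone operator $G:X\to X^*$ satisfying (h2), (h3) and $G0=0$ such that:*

*(i) $G$ fails to be compact at some point where it does not vanish;*

*(ii) there is no function $\lambda:X\to(0,\infty)$ for which $\lambda G$ is monotone.*

*Proof.* We first work on $\ell_p$ with $2\le p<\infty$. Let $q=p/(p-1)$ and $\alpha=1/q$, and denote the unit coordinate vectors by $\epsilon_k$.

**Claim 1:** *There is a continuous nondecreasing function $\rho:[0,\infty)\to[0,1]$, with $\rho(0)=0$ and $\rho=1$ on $[1,\infty)$, such that $\rho\le\omega/\omega(1)$, $\rho(t)/t$ is nonincreasing, $\rho(t)^q/t$ is nondecreasing on $(0,1]$, and $\int_0^1dt/\rho(t)<\infty$.*

For $0<t\le1$ put
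$$\rho(t)=\frac{t^\alpha}{\omega(1)}\min_{t\le s\le1}\frac{\omega(s)}{s^\alpha}.$$
Only the monotonicity of $\rho(t)/t$ and the integrability need proof. Let $t<t'\le1$ and $s\in[t,1]$. If $s\ge t'$, then $t^{\alpha-1}\omega(s)s^{-\alpha}\ge t'^{\,\alpha-1}\omega(s)s^{-\alpha}$. If $s<t'$, then $t^{\alpha-1}\omega(s)s^{-\alpha}\ge\omega(s)/s\ge\omega(t')/t'$. In both cases the last quantity is at least $\omega(1)\rho(t')/t'$. Hence $\rho(t)/t\ge\rho(t')/t'$.

By concavity, $\int_s^{2s}r^{\alpha-1}\omega(r)^{-1}dr\ge s^\alpha/(4\omega(s))$. Therefore
$$\int_0^1\frac{dt}{\rho(t)}\le4\omega(1)\int_0^1t^{-\alpha}\int_t^2\frac{r^{\alpha-1}}{\omega(r)}\,dr\,dt\le\frac{4\omega(1)}{1-\alpha}\int_0^2\frac{dr}{\omega(r)}<\infty .$$
This proves the claim. It follows that $t\le\rho(t)\le t^\alpha$ on $[0,1]$ and that $|\rho(s)-\rho(t)|\le\rho(|s-t|)$.

Now define
$$\Phi(b)=\int_0^b\frac{dt}{\rho(t)},\qquad\Theta(t)=\Phi^{-1}(|t|),\qquad\sigma(t)=\Theta'(t)=\operatorname{sgn}(t)\,\rho(\Theta(t)).$$
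The function $\Theta$ is even, convex and $C^1$. The function $\rho$ is locally Lipschitz on $(0,\infty)$, and $\rho(b)\rho'(b)\le\rho(b)^2/b\le b^{1-2/p}$ for almost all $b\in(0,1)$. Consequently,
$$|\sigma(s)-\sigma(t)|\le\min\{1,\Theta(s)+\Theta(t)\}^{1-2/p}\,|s-t|.\tag{3.8}$$

For $x\in\ell_p$ put
$$P_k(x)=\sum_{i\le k}\Theta(x_i),\qquad r_k(x)=\max\{1-P_{k-1}(x),0\},\qquad c_k(x)=\min\{\Theta(x_k),r_k(x)\},$$
and define
$$\Gamma(x)_k=\operatorname{sgn}(x_k)\,\rho(c_k(x)).\tag{3.9}$$
One may think of the coordinates as drawing, in order, on a budget of size one. The amount left for the $k$th coordinate is $r_k$, and it uses $c_k=r_k-r_{k+1}$. Note that $\Gamma(x)_k$ is the projection of $\sigma(x_k)$ onto $[-\rho(r_k(x)),\rho(r_k(x))]$.

**Claim 2:** *$\Gamma$ maps $\ell_p$ into the unit ball of $\ell_q$, satisfies (h2), and $\|\Gamma x-\Gamma y\|_q\le5\rho(\|x-y\|_p)$.*

We have $\|\Gamma x\|_q^q\le\sum_kc_k(x)\le1$. Each coordinate of $\Gamma$ is a continuous function of finitely many coordinates, so (h2) holds.

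Where $P_{k-1}\le1$, we have $\|\nabla P_{k-1}\|_q^q\le P_{k-1}\le1$. Thus every $r_k$ is $1$-Lipschitz.

Let $\delta=\|x-y\|_p>0$. For $\delta\ge1$ the estimate is trivial, so assume $\delta<1$. Let $k$ be the least index with $\max\{P_k(x),P_k(y)\}\ge1$, and put $k=\infty$ if there is none. If $k$ is finite, assume that $P_k(x)\ge1$. We split the coordinates into three groups.

- For $i<k$ we have $\Gamma(x)_i=\sigma(x_i)$ and $\Gamma(y)_i=\sigma(y_i)$, and $\sum_{i<k}(\Theta(x_i)+\Theta(y_i))\le2$. By (3.8) and Hölder's inequality, these coordinates contribute at most $2\delta$.
- The $k$th coordinate contributes at most $|\sigma(x_k)-\sigma(y_k)|+|\rho(r_k(x))-\rho(r_k(y))|\le\delta+\rho(\delta)$.
- For $i>k$ we have $\Gamma(x)_i=0$, and $\sum_{i>k}c_i(y)\le r_{k+1}(y)\le\delta$. Since $\rho(t)^q/t$ is nondecreasing, $\sum_{i>k}\rho(c_i(y))^q\le\rho(\delta)^q$.

The total is at most $3\delta+2\rho(\delta)\le5\rho(\delta)$.

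**Claim 3:** *$\Gamma$ is pseudomonotone.*

Let $k(x)$ be the least $k$ with $P_k(x)>1$, and put $k(x)=\infty$ if there is none. Put $R_\infty(x)=\sup_kP_k(x)$. For finite $k$ and $P_{k-1}(x)\le1$, put
$$R_k(x)=|x_k|-\Phi(1-P_{k-1}(x)).$$
Then $R_k(x)>0$ exactly when $k(x)=k$. We show that $\langle\Gamma x,y-x\rangle>0$ implies
$$k(y)<k(x),\qquad\text{or}\qquad k(y)=k(x)=k\ \text{ and }\ R_k(y)>R_k(x).\tag{3.10}$$

**Case 1:** $k(x)=\infty$. Then $\Gamma(x)_i=\sigma(x_i)$ for all $i$. Convexity of $\Theta$ gives $R_\infty(y)>R_\infty(x)$, and (3.10) follows.

**Case 2:** $k=k(x)<\infty$. We may assume $k(y)\ge k$. Put $b=1-P_{k-1}(x)\ge0$ and $b'=1-P_{k-1}(y)\ge0$. Since $\rho$ is nondecreasing, $b-b'\le\rho(b)(\Phi(b)-\Phi(b'))$. By convexity of $\Theta$,
$$0<\langle\Gamma x,y-x\rangle\le b-b'+\rho(b)(|y_k|-|x_k|)\le\rho(b)\big(R_k(y)-R_k(x)\big).$$
Thus $R_k(y)>R_k(x)>0$, which gives (3.10).

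The relation (3.10) is asymmetric, so $\Gamma$ is quasimonotone. Now suppose that $\langle\Gamma x,y-x\rangle\ge0$. If $\Gamma x\ne0$, approximate $y$ by points at which this inequality is strict. Continuity gives $\langle\Gamma y,x-y\rangle\le0$. If $\Gamma x=0$, then $x=0$, and $\langle\Gamma y,-y\rangle\le0$ by (3.9).

**Claim 4:** *No positive function $\lambda$ makes $\lambda\Gamma$ monotone on the span of $\epsilon_1$ and $\epsilon_2$.*

Suppose that $\lambda$ does. Put $\tau=\Phi(1)$, and for $0<b<1/2$ let
$$x=\tau\epsilon_1+2\tau\epsilon_2,\qquad y_b=\Phi(1-b)\epsilon_1+\tau\epsilon_2,\qquad z=\Phi(1/4)\epsilon_1 .$$
Then $\Gamma x=\epsilon_1$, $\Gamma y_b=\rho(1-b)\epsilon_1+\rho(b)\epsilon_2$ and $\Gamma z=\rho(1/4)\epsilon_1$. Hence
$$\langle\Gamma x,y_b-x\rangle\ge-2b,\qquad\langle\Gamma y_b,x-y_b\rangle\ge\tau\rho(b).$$
Monotonicity gives
$$\lambda(y_b)\le\frac{2\lambda(x)\,b}{\tau\rho(b)}\le\frac{2\lambda(x)\Phi(b)}{\tau}\longrightarrow0\qquad(b\downarrow0).$$
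On the other hand, $\langle\Gamma z,y_b-z\rangle\ge\rho(1/4)(\Phi(1/2)-\Phi(1/4))>0$ and $|\langle\Gamma y_b,z-y_b\rangle|\le2\tau$. Monotonicity for the pair $z,y_b$ therefore keeps $\lambda(y_b)$ bounded away from zero. This is a contradiction.

It remains to transfer $\Gamma$ to $X$. The dual $X^*$ is superreflexive and contains a normalized basic sequence. By Lemma 2.2, a constant multiple $(y_n^*)$ of this sequence defines an operator
$$S:X\to\ell_p,\qquad Su=(\langle y_n^*,u\rangle)_n,\qquad\|S\|\le1,$$
for some $p\in[2,\infty)$. The coordinate functionals of $(y_n^*)$ are uniformly bounded. By the Hahn–Banach theorem and reflexivity, there is a bounded sequence $(v_n)$ in $X$ with $Sv_n=\epsilon_n$. Define
$$G=\frac{\omega(1)}5\,S^*\Gamma S .$$
By Claims 1–3, $G$ is bounded, pseudomonotone, and satisfies (h2), (h3) and $G0=0$. Claim 4, applied on the span of $v_1$ and $v_2$, gives (ii).

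For (i), take a subsequence $v_{n_j}\rightharpoonup v$ with $n_j\ge2$. Then $Sv=0$, so $e_j=v_{n_j}-v$ is weakly null and $Se_j=\epsilon_{n_j}$. With $t=\Phi(1/4)$,
$$\langle G(tv_1),v_1\rangle=\langle G(tv_1+te_j),e_j\rangle=\tfrac15\,\omega(1)\rho(1/4)>0.$$
Thus $G$ is nonzero and not compact at $tv_1$. ∎

The two theorems together identify the threshold.

**Corollary 3.3.** *Let $X$ be infinite-dimensional and superreflexive, and let $\omega$ be a modulus. The following are equivalent.*

*(i) $\omega$ satisfies (O).*

*(ii) Every operator satisfying (h1)–(h3) is monotone or is compact at every point outside its zero set.*

*(iii) Every pseudomonotone operator satisfying (h2) and (h3) is the product of a positive function and a monotone operator, or is compact at every point outside its zero set.*

## 4. Applications

The operator of Theorem 3.2 is bounded. For coercive operators there is no threshold at all.

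**Corollary 4.1.** *Let $X$ contain a weakly null sequence of unit vectors, as every infinite-dimensional reflexive space does. Let $G:X\to X^*$ be uniformly continuous and satisfy (h1) and (h2). If $\langle Gu,u\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$, then $G$ is monotone.*

*Proof.* Use the given sequence as both $(w_n)$ and $(e_n)$. For every $R>0$,
$$\nu(0)\ge B(R\mathbf e_1,\mathbf e_1)\ge\inf_{\|u\|=R}\langle Gu,u\rangle/R .$$
Hence $\nu\equiv\infty$. Since $G$ is not identically zero, Remark 3.1 applies. ∎

In particular, let $X$ be an infinite-dimensional Hilbert space. Let $\mathcal T:X\to X$ be uniformly continuous and sequentially weakly continuous, with $\limsup_{\|u\|\to\infty}\|\mathcal Tu\|/\|u\|<1$. If $I-\mathcal T$ is pseudomonotone, then $I-\mathcal T$ is monotone, that is, $\mathcal T$ is a pseudocontraction.

Next we consider (EP) with $C=X$ under the first three hypotheses of [11]:

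- **(a1)** $f(u,v)\ge0$ implies $f(v,u)\le0$.
- **(a2)** $f(u_1,u_3)\le f(u_1,u_2)+f(u_2,u_3)+c_1\|u_1-u_2\|^2+c_2\|u_2-u_3\|^2$ for some $c_1,c_2>0$.
- **(a3)** $u_n\rightharpoonup u$ implies $\limsup f(u_n,v)\le f(u,v)$ for every $v$.

The bifunctions below have the algebraic form of all four test problems in [11], although those problems are posed on proper subsets.

**Corollary 4.2.** *Let $X$ be any real Banach space, let $F:X\to X^*$, and let $Q:X\to X^*$ be bounded, linear, symmetric and positive semidefinite. Suppose that $f(u,v)=\langle Fu+Qv,v-u\rangle$ satisfies (a1)–(a3) on $X$. Then at least one of the following holds.*

*(i) $f(u,v)+f(v,u)\le0$ for all $u,v$.*

*(ii) $f(u_n,v_n)\to f(u,v)$ whenever $u_n\rightharpoonup u$, $v_n\rightharpoonup v$ and $u$ does not solve (EP).*

*Proof.* Put $G=F+Q$ and $\psi(h)=\langle Qh,h\rangle$. Then $f(u,v)=\langle Gu,v-u\rangle+\psi(v-u)$, and $u$ solves (EP) exactly when $Gu=0$. Since $\psi\ge0$, (a1) implies (h1).

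Condition (a2) reads
$$\langle(F-Q)u_1-(F-Q)u_2,u_3-u_2\rangle\le c_1\|u_1-u_2\|^2+c_2\|u_2-u_3\|^2 .$$
Optimizing over $u_3$ shows that $F-Q$ is Lipschitz. So $F$ and $G$ are Lipschitz.

Let $u_n\rightharpoonup u$, and let $(x^*,s)$ be a weak\* cluster point of the bounded sequence $(Fu_n,\langle Fu_n,u_n\rangle)$. By (a3), $\langle x^*,v\rangle-s\le\langle Fu,v-u\rangle$ for all $v\in X$. Hence $x^*=Fu$, and $G$ satisfies (h2).

If $G$ is not compact at some point outside its zero set, Claim 5 in the proof of Theorem 3.1 gives (i). Otherwise, let $Gu\ne0$ and $w_n\rightharpoonup0$. Both $f(u,u+w_n)$ and $f(u+w_n,u)$ equal $\psi(w_n)+o(1)$, so (a1) forces $\psi(w_n)\to0$. Since $\psi(h+w_n)=\psi(h)+2\langle Qh,w_n\rangle+\psi(w_n)$, the function $\psi$ is sequentially weakly continuous. Together with (1.1) and (h2), this gives (ii). ∎

## 5. Illustrations

**Example 5.1.** Let $\omega(t)=t\log^\gamma(1/t)$ near zero, with $\gamma\ge0$. Condition (O) holds exactly when $\gamma\le1$. On an infinite-dimensional Hilbert space, the alternative of Theorem 3.1 therefore holds for $\gamma\le1$ and fails for every $\gamma>1$.

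**Example 5.2.** For $p=2$ and $\omega(t)=\sqrt t$, the map $x\mapsto\Gamma(2x)$ is the truncation retraction of $\ell_2$ onto its unit ball. It keeps the coordinates of $x$ until the sum of their squares reaches one, shortens the coordinate at which this happens, and deletes the rest. By the proof of Theorem 3.2, it is $1/2$-Hölder, sequentially weakly continuous and pseudomonotone. It is not compact, and no positive rescaling of it is monotone. It thus provides an explicit test operator for methods designed for uniformly continuous pseudomonotone operators.

**Example 5.3.** Let $X=\ell_2$ and $\lambda(u)=2+\sin u_1$.

(i) The operator $Gu=\lambda(u)\epsilon_1$ is Lipschitz, pseudomonotone and compact everywhere, but not monotone. So the second alternative in Theorem 3.1 is needed.

(ii) The operator $Gu=\lambda(u)u$ is pseudomonotone, satisfies (h2), and is Lipschitz on bounded sets. It is nowhere compact, and it is not monotone on the ball of radius $4$. So the modulus must be global, and the alternative fails for operators given only on a ball.

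(iii) The bifunction $f(u,v)=\lambda(u)(\|v\|-\|u\|)$ is convex in $v$ and satisfies (a1)–(a3), but satisfies neither conclusion of Corollary 4.2. So that corollary does not extend to arbitrary bifunctions.

## 6. Conclusion

For operators defined on a whole Banach space, quasimonotonicity, sequential weak continuity and an Osgood modulus leave two possibilities: monotonicity, or compactness outside the zero set. On every infinite-dimensional superreflexive space, Osgood's condition is also necessary for this alternative, even when positive rescalings are allowed. The passage from Lipschitz to uniformly continuous operators in the convergence theory therefore admits a new kind of operator exactly when $\int_0^1dt/\omega(t)$ becomes finite. We have not determined whether (O) is necessary in spaces that are not superreflexive.
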